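# A SHORT PROOF OF THE EAVES–FREUND RESULTS ON OPTIMAL SCALING

Claude

*Autonomous unpublished manuscript*

Eaves and Freund showed that seven cases of the optimal containment and meet problems for balls and polyhedra can be solved as linear or convex quadratic programs. This note gives a short, self-contained proof. The three linear cases follow from one elimination lemma. The four quadratic cases, in which one ball is fitted to points or to balls of equal radius, follow from one identity. Unbounded and lower-dimensional polyhedra, zero radii and empty intersections are allowed.

*Key words:* Containment, Meet, Scaling, Fourier–Motzkin Elimination, Linear Programming, Quadratic Programming.

## 1. Introduction

Call a nonempty subset of $\mathbb R^n$, $n\ge1$, a *cell* if it is a closed convex polyhedron or a closed Euclidean ball. Every union or intersection below involves finitely many cells, and at least one. Eaves and Freund [3] posed two problems.

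**Optimal containment problem (OCP).** Given a union $\mathcal X$ of cells and an intersection $\mathcal Y$ of cells, determine

$$\inf\{s>0 \mid \mathcal X\subseteq s\mathcal Y+t \text{ for some } t\}.$$

**Optimal meet problem (OMP).** Given intersections of cells $\mathcal X,\mathcal Y_1,\dots,\mathcal Y_p$, with $p\ge1$, determine

$$\inf\{s>0\mid \text{for some } t,\ s\mathcal X+t \text{ meets every } \mathcal Y_q\}.$$

The main result of [3] is a list of seven cases that reduce to linear or convex quadratic programming. It is collected into one theorem in Section 2. In [3] each way of presenting a cell receives its own constraints, and the ball cases pass through a chain of three equivalent programs. Here all polyhedra are written in one form, in which scaling only multiplies the right-hand side. Each linear case then takes one line of constraints, and each ball case becomes one linear inequality in $s$.

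The tools are classical. For elimination and the derivation of Farkas' lemma from it, see Kuhn [8] and Schrijver [12]. For descriptions with auxiliary variables, see Ben-Tal and Nemirovski [1], and for the recession cone as the zero multiple of a set, see Rockafellar [10, §8]. Gritzmann and Klee [6] survey containment problems. Closer precedents are cited with the individual cases.

## 2. Preliminaries

The norm is Euclidean, $e=(1,\dots,1)$, and $\inf\emptyset=+\infty$. As in [3], cells are presented in three ways:

- an *H-cell* is $\{x\mid Ax\le b\}$;
- a *W-cell* is $\{U\lambda+V\mu\mid e\lambda=1,\ \lambda\ge0,\ \mu\ge0\}$;
- a *B-cell* is $\mathcal B(c,r)=\{x\mid \|x-c\|\le r\}$, with $r\ge0$.

A label such as (W, HW) lists the kinds of cells allowed in $\mathcal X$, and then those allowed in $\mathcal Y$ or the $\mathcal Y_q$. The symbol $\mathrm B_1$ means one ball, and $\mathrm B_=$ means balls of a common radius.

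**Theorem** (Eaves and Freund).

(i) *Each of the cases* (HWB, H) *and* (W, HW) *of OCP and* (HW, HW) *of OMP is solved by one linear program with polynomially many variables and constraints. The program has the same value as the problem, and its feasible points with $s>0$ give exactly the feasible pairs $(s,t)$.*

(ii) *Each of the cases $(\mathrm B_1,\mathrm B_=)$, $(\mathrm B_=,\mathrm B_1)$ and $(\mathrm W,\mathrm B_1)$ of OCP is solved by one convex quadratic program in $n+1$ variables. So is case $(\mathrm B_1,\mathrm B_=)$ of OMP, where each $\mathcal Y_q$ is a single ball. The feasible scales, and a translation for each, are given explicitly by its solution.*

*In all seven cases the infimum is attained if and only if it is finite and positive.*

The linear cases rest on the following lemma.

**Lemma 2.1** (Fourier–Motzkin). *For every matrix $M$ there is a matrix $L$, possibly with no rows, such that for all $g$*

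$$Mu\le g \text{ has a solution } u\iff Lg\ge0 .$$

*Moreover $L\ge0$ and $LM=0$.*

*Proof.* If $M$ has no columns, take $L=I$. For a single column $m$, the system is solvable exactly when $g_i\ge0$ whenever $m_i=0$, and $g_j/m_j\le g_i/m_i$ whenever $m_j<0<m_i$. Write these conditions as $L_1g\ge0$. For $M=(m,M')$, the system is therefore solvable exactly when $L_1M'u'\le L_1g$ is, and induction on the number of columns gives $L$. The system is solvable when $g$ is a coordinate unit vector, or plus or minus a column of $M$. Hence $L\ge0$ and $LM=0$. ∎

A *description* of a set $\mathcal Z$ is an expression

$$\mathcal Z=\{x\mid Ax+Eu\le b\text{ for some }u\}.$$

H-cells, W-cells and single points are already given in this form, an equation counting as two inequalities. An intersection is described by listing the systems together, with separate vectors $u$.

**Lemma 2.2** (Farkas). *Let $\mathcal Z$ be nonempty and described as above. Then $a\cdot x\le\beta$ on $\mathcal Z$ if and only if some $\lambda\ge0$ satisfies $\lambda(A,E)=(a,0)$ and $\lambda b\le\beta$.*

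*Proof.* For sufficiency, multiply the description by $\lambda$. For necessity, apply Lemma 2.1 to the system $Ax+Eu\le b$, $-a\cdot x\le-\gamma$ in the unknowns $(x,u)$. The rows $(\lambda,\mu)\ge0$ of $L$ satisfy $\lambda(A,E)=(\mu a,0)$, and the system is solvable exactly when $\mu\gamma\le\lambda b$ for every row. It is solvable for some $\gamma$, so the rows with $\mu=0$ impose nothing. Scale the others to $\mu=1$. They are finite in number and exclude every $\gamma>\beta$, so one of them has $\lambda b\le\beta$. ∎

For $s\ge0$ put

$$\mathcal Z_s=\{x\mid Ax+Eu\le sb\text{ for some }u\}.$$

Then $\mathcal Z_s=s\mathcal Z$ for $s>0$. Inside a program, "$x\in\mathcal Z_s$" stands for the displayed inequalities with a new vector $u$. These are *linear in $(x,u,s)$ jointly*.

Let $\mathcal Z$ be the set being scaled, that is, $\mathcal Y$ in OCP and $\mathcal X$ in OMP, and suppose it has a description. The *closed problem*, in the variables $s,t,y$, is

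$$\begin{array}{ll}\text{minimize}& s\\ \text{subject to}& s\ge0,\quad y\in\mathcal Z,\\ & \mathcal Z_s+t\text{ contains }\mathcal X\text{ (for OCP), or meets every }\mathcal Y_q\text{ (for OMP).}\qquad(*)\end{array}$$

**Lemma 2.3** (Admitting $s=0$). *The closed and original problems have the same value and the same feasible pairs $(s,t)$ with $s>0$. If $(*)$ can be written as a finite linear system with auxiliary variables, then the original infimum is attained exactly when it is finite and positive.*

*Proof.* For $s>0$, condition $(*)$ is the original constraint, and it forces $\mathcal Z\ne\emptyset$. Suppose $(0,t,y)$ is feasible. Adding inequalities gives $\mathcal Z_0+\delta y\subseteq\delta\mathcal Z$ for every $\delta>0$. So $(\delta,t-\delta y)$ is feasible in the original problem, and both values are $0$. In the linear case, eliminating every variable but $s$ by Lemma 2.1 shows that the feasible $s\ge0$ form a closed set. ∎

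To prove (i), it remains only to write $(*)$ as a linear system in each case.

For balls, measuring the largest and smallest distances from $c'$ to $\mathcal B(c,r)$ gives

$$\begin{aligned}\mathcal B(c,r)\subseteq \mathcal B(c',r')&\iff\|c-c'\|\le r'-r,\\ \mathcal B(c,r)\cap \mathcal B(c',r')\ne\emptyset&\iff\|c-c'\|\le r'+r.\end{aligned}\tag{1}$$

Given points $w_1,\dots,w_m$, let $f(x)=\max_i\|x-w_i\|$. This function is continuous and tends to infinity with $\|x\|$, so it has a minimizer. Since

$$f(x)^2=x\cdot x+\max_i\,(w_i\cdot w_i-2w_i\cdot x),$$

minimizing $f^2$ is the convex quadratic program

$$\text{minimize } x\cdot x+h\quad\text{subject to}\quad w_i\cdot w_i-2w_i\cdot x\le h,\quad i=1,\dots,m.\tag{Q}$$

This proves the next lemma.

**Lemma 2.4.** *Let $z$ be an optimal $x$ in* (Q), *and let $R=f(z)$. For any real $\theta$, the inequality $f(x)\le\theta$ is solvable if and only if $R\le\theta$, and then $x=z$ solves it.*

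Up to the sign of $h$, (Q) is the program (Q3) of [3]. For earlier quadratic programming treatments of the smallest ball around given points, see Elzinga and Hearn [4] and Kuhn [9].

## 3. The optimal containment problem (OCP)

In [3] the problem is also posed as maximizing $s$ subject to $s\mathcal X+t\subseteq\mathcal Y$. The substitution $(s,t)\mapsto(1/s,-t/s)$ exchanges the two forms, so one of them suffices.

*A linear program for case (HWB, H)*

Let $a_k\cdot x\le\beta_k$ be the inequalities defining $\mathcal Y$. Write the $j$th cell of $\mathcal X$ as $\mathcal P_j+\mathcal B(0,r_j)$, where $\mathcal P_j$ has a description $(A_j,E_j,b_j)$. For a polyhedron $r_j=0$, and for a ball $\mathcal P_j$ is its center.

The maximum of $a_k\cdot x$ on $\mathcal B(0,r_j)$ is $r_j\|a_k\|$. Thus $(*)$ says that $a_k\cdot x+r_j\|a_k\|\le s\beta_k+a_k\cdot t$ on $\mathcal P_j$, for all $j$ and $k$. By Lemma 2.2, this is the linear system

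$$\lambda_{jk}\ge0,\quad \lambda_{jk}(A_j,E_j)=(a_k,0),\quad \lambda_{jk}b_j+r_j\|a_k\|\le s\beta_k+a_k\cdot t\qquad\text{for all } j,k.\tag{2}$$

Multipliers are used in this way for H-cells in [3]. Kellner [7, Theorem 5.1] uses them for projections of polyhedra, and Sadraddini and Tedrake [11] for affine images of polytopes.

*A linear program for case (W, HW)*

Let $w$ range over the columns of all the matrices $U$ in $\mathcal X$, and $v$ over the columns of all the matrices $V$. Then $(*)$ is the linear system

$$w-t\in\mathcal Y_s,\quad v\in\mathcal Y_0\qquad\text{for all } w,v.\tag{3}$$

To see this, let $(A,E,b)$ describe $\mathcal Y$. Lemma 2.1, applied to $E$, gives $\mathcal Y_s=\{x\mid LAx\le sLb\}$ for all $s\ge0$. The inequality $LA(x-t)\le sLb$ holds throughout a W-cell exactly when it holds at each of the cell's points $w$, and $LAv\le0$ for each of its directions $v$. Sufficiency is linearity, and necessity follows by taking $x=w+\alpha v$ with $\alpha=0$ and with $\alpha\to\infty$. These conditions are (3).

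*A quadratic program for case $(B_1,B_=)$*

Let $\mathcal X=\mathcal B(c,r)$ and $\mathcal Y=\bigcap_i\mathcal B(w_i,\rho)$. By (1), the constraint $(\mathcal X-t)/s\subseteq\mathcal Y$ reads $f((c-t)/s)\le\rho-r/s$. By Lemma 2.4, a scale $s>0$ is feasible exactly when

$$s(\rho-R)\ge r,\tag{4}$$

and then $t=c-sz$ serves. Eaves and Freund credit a variant of this case to Gale.

*A quadratic program for cases $(B_=,B_1)$ and $(W,B_1)$*

Let $\mathcal X=\bigcup_i\mathcal B(w_i,\rho)$ and $\mathcal Y=\mathcal B(c,r)$. By (1), the constraint reads $f(sc+t)\le sr-\rho$. So $s>0$ is feasible exactly when

$$sr\ge R+\rho,\tag{5}$$

and then $t=z-sc$ serves.

A W-cell lies in a ball exactly when $V=0$ and the columns of $U$ lie in the ball. Hence case $(\mathrm W,\mathrm B_1)$ is infeasible if some $V\neq0$, and otherwise it is the case just treated, with $\rho=0$.

*Other cases of OCP*

It is noted in [3] that (W, HWB) and (WB, HB) are convex programs, and this also follows. For each ball $\mathcal B(c',r')$ among the cells of $\mathcal Z$, add the convex constraint $\|x-sc'\|\le sr'$ to the definition of $\mathcal Z_s$. The first assertion of Lemma 2.3 holds with the same proof, and (3) expresses $(*)$ for (W, HWB).

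For (WB, HB), use (3) for the W-cells. For each ball $\mathcal B(c,r)$ of $\mathcal X$, use (2) against the half-spaces of $\mathcal Y$, and $\|c-sc'-t\|+r\le sr'$ against each ball of $\mathcal Y$.

Freund and Orlin [5] proved that it is co-NP-complete to decide whether an H-cell lies in a W-cell, an H-cell in a ball, or a ball in a W-cell.

## 4. The optimal meet problem (OMP)

The form of OMP in which the $\mathcal Y_q$ are scaled and $s$ is maximized reduces to the present one by the substitution of Section 3.

*A linear program for case (HW, HW)*

Name a point $x_q$ in each required intersection. Then $(*)$ is the linear system

$$x_q\in\mathcal Y_q,\quad x_q-t\in\mathcal X_s,\qquad q=1,\dots,p.\tag{6}$$

*A quadratic program for case $(B_1,B_=)$*

Let $\mathcal X=\mathcal B(c,r)$ and $\mathcal Y_q=\mathcal B(w_q,\rho)$. By (1), the constraint reads $f(sc+t)\le sr+\rho$. So $s>0$ is feasible exactly when

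$$sr\ge R-\rho,\tag{7}$$

and then $t=z-sc$ serves. Cavaleiro and Alizadeh [2, Section 2] also treat enclosing, enclosed and intersecting balls together, for arbitrary radii, by one second-order cone program.

The systems (2), (3) and (6) have polynomially many variables and constraints, so Lemma 2.3 gives part (i) of the Theorem, with attainment. Inequalities (4), (5) and (7) give part (ii). Each defines a relatively closed subset of $(0,\infty)$, whose infimum is attained exactly when it is finite and positive. The Theorem is proved. ∎

*Other cases of OMP*

With $\mathcal X_s$ extended to balls as in Section 3, system (6) makes the general case (HWB, HWB) a convex program, as stated in [3].

## 5. Remark

The saving over [3] comes from the arrangement of classical tools, and can be located in three places.

- The three linear programs of [3] occupy twenty lines of constraints, divided by kind of cell. Here they are the lines (2), (3) and (6), with the shared conditions $s\ge0$ and $y\in\mathcal Z$.
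- A full verification of those programs needs Farkas' lemma, the recession cone of a W-cell, and attainment in linear programming. Here Lemma 2.1 supplies all three, and no result on polyhedra is quoted.
- The chain of three programs for balls, with its four comparisons of feasible pairs, is replaced by the identity for $f^2$. No side condition on radii or on nonempty intersections is needed.

The price is that (2) carries multipliers for W- and B-cells, which [3] does without. The general criteria listed in Lemmas 3.1 and 4.1 of [3] for arbitrary cells are neither used nor reproved. In the seven cases, the programs themselves decide feasibility and attainment.

Finally, the matrix $L$ may be very large, but it occurs only in proofs. Every program is written directly from the data, using only arithmetic and the norms $\|a_k\|$, and no cell is ever converted between the H and W forms.
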